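\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cX}{\mathcal X}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\hs}[1]{\|#1\|_{\mathrm{HS}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Minimax Learning Bounds for Koopman Operator Regression\\ from a Single Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the Koopman operator of a stationary Markov chain can be learned in a reproducing kernel Hilbert space from $n$ consecutive transitions. The hypotheses are operators of rank at most $r$ and Hilbert--Schmidt norm at most $\gamma$, where $\gamma\ge1$. If $\varepsilon$ bounds their approximation error and $\tau$ is a $\beta$-mixing block length, the minimax regret is
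\[
\min\Big\{1,\ \frac{\gamma}{\sqrt n}+\gamma\sqrt{\frac{\varepsilon\tau}{n}}+\frac{\gamma^2\tau}{n}\Big\}
\]
up to absolute constants. Reduced rank regression attains this rate for every $r$, without a source condition, a singular value gap or a correctly specified model. We also prove a localized uniform bound that strengthens the risk bound of Kostic et al.\ (2022). That bound is quadratic in $\gamma$ and, along a trajectory, divides the sample size by $\tau$. For a well-specified model, our results confine both effects to the term of order $1/n$, where they are unavoidable.
\end{abstract}

\section{Introduction}

Many stochastic dynamical systems, molecular simulations among them, are known only through one long trajectory. Their Koopman operator describes the expected evolution of observables, and a low rank estimate of it yields both forecasts and a description of the slow modes. The same slow modes make successive observations strongly dependent. It is therefore important to know how much this dependence costs.

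Kostic et al.~\cite{K22} cast the estimation of the Koopman operator as risk minimization over Hilbert--Schmidt operators and proposed a reduced rank regression (RRR) estimator. Their main learning bound \cite[Thm.~3]{K22} concerns the class $\cG_{r,\gamma}$ of operators with rank at most $r$ and Hilbert--Schmidt norm at most $\gamma$. For $n$ independent transitions it gives, with probability $1-\delta$,
\begin{equation}\label{eq:old}
\sup_{G\in\cG_{r,\gamma}}|\cR(G)-\wh\cR(G)|\lesssim
\sigma\sqrt{\frac{\ln\frac e\delta}{n}}+\frac{\ln\frac e\delta}{n}
+(\gamma\sqrt r+\gamma^2)\bigg(\sqrt{\frac{\|C\|\ln\frac{en}\delta}{n}}+\frac{\ln\frac{en}\delta}{n}\bigg).
\end{equation}
Here $\cR$ and $\wh\cR$ are the true and empirical risks, $C$ is the covariance of the features, and $\sigma^2$ is the variance of their squared norm.\footnote{In \cite{K22} the term $\gamma\sqrt r/n$ is printed with the factor $\ln(6/\delta)$. We quote the factor supplied by Prop.~2 of that paper, on which its proof rests.} For a trajectory, the method of blocks replaces $n$ by $n/\tau$, where $\tau$ is the block length. The resulting guarantee has order $(\gamma\sqrt r+\gamma^2)\sqrt{\tau/n}$, up to logarithms.

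Later work has refined this picture. For independent data, optimal rates under regularity assumptions are known for kernel ridge regression (KRR) \cite{Li22} and, given a singular value gap, for RRR in operator norm \cite{K23}. The closest successor of \eqref{eq:old} is the bound of Mirzaei et al.~\cite{M25}. It multiplies the terms $\gamma^2\sqrt{\tau/n}$ and $\gamma\sqrt{r\tau/n}$ by empirical correlation factors, which are small when the features decorrelate well within $\tau$ steps. Kachaiev et al.\ analyze KRR for uniformly ergodic chains started out of equilibrium \cite{KVR26}, and obtain fast rates for scalar prediction under a spectral gap and a contraction condition \cite{KBVR26}. Oliveira \cite{O26} dispenses with mixing, at the price of bounds expressed in data-dependent norms.

Outside operator learning, it is known that martingale noise need not be penalized by the mixing time. Bresler et al.~\cite{B20} show this for finite dimensional least squares, and they also show that the penalty returns under misspecification. Ziemann et al.~\cite{ZT22,Z24} treat general classes that satisfy a norm equivalence and are either convex or well specified. The class $\cG_{r,\gamma}$ need have none of these properties. To our knowledge, the joint dependence of the optimal error on the norm, the mixing and the misspecification has not been determined, and RRR has not been shown to attain it.

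\medskip\noindent{\bf Contributions.}
{\bf 1)} We prove a localized uniform bound (Theorem~\ref{thm:unif}) that implies \eqref{eq:old}, removes $\ln n$ from its $n^{-1/2}$ terms, and charges the transition noise at the full sample size $n$.
{\bf 2)} We prove an oracle inequality for RRR with leading constant one and no dependence on the rank (Theorem~\ref{thm:oracle}). Its key step is a linearization of the rank constraint (Proposition~\ref{prop:lyap}).
{\bf 3)} We prove a lower bound that matches the oracle inequality up to an absolute constant (Theorem~\ref{thm:minimax}).

\medskip\noindent{\bf Notation.}
We write $[n]=\{1,\dots,n\}$. The letter $c$ denotes an absolute constant that may change from line to line, $a\lesssim b$ means $a\le cb$, and $\asymp$ is the two-sided relation. For a real separable Hilbert space $\cH$, the space $\HS(\cH)$ of Hilbert--Schmidt operators has inner product $\ip{A,B}=\tr(A^*B)$. Its elements of rank at most $r\in\{1,2,\dots,\infty\}$ form the set $\HS_r(\cH)$. The operator norm is $\|A\|$, the singular values are $\sigma_j(A)$, and $(a\otimes b)f=\ip{b,f}a$. We put $\|A\|_{(r)}^2=\sum_{j\le r}\sigma_j(A)^2$, so that $|\ip{G,A}|\le\hs G\|A\|_{(r)}$ for $G\in\HS_r(\cH)$.

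\section{Background on Koopman Operator Regression}

We work in the framework of \cite{K22}. Let $p$ be a transition kernel on $\cX$ with invariant law $\pi$, and let $\rho(dx,dy)=\pi(dx)p(x,dy)$. The Koopman operator $A_\pi f(x)=\int f(y)\,p(x,dy)$ is a contraction of $L^2_\pi$. Let $\cH$ be a separable reproducing kernel Hilbert space whose measurable feature map satisfies $\|\phi(x)\|\le1$. We denote by $S:\cH\to L^2_\pi$ the inclusion and set $Z=A_\pi S$.

\medskip\noindent{\bf Risk.}
Let $(x,y)\sim\rho$ and $g(x)=\E[\phi(y)\mid x]$. For $G\in\HS(\cH)$ put $b_G(x)=g(x)-G^*\phi(x)$. The risk splits as
\[
\cR(G)=\E\|\phi(y)-G^*\phi(x)\|^2=\cR_0+\cE(G),\qquad
\cE(G)=\E\|b_G(x)\|^2=\hs{Z-SG}^2,
\]
where $\cR_0=\E\|\phi(y)-g(x)\|^2\le1$. We call $\cG_{r,\gamma}=\{G\in\HS_r(\cH):\hs G\le\gamma\}$ \emph{well specified} if the excess risk $\cE$ vanishes at one of its elements. We also set
\[
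C=\E\,\phi(x)\otimes\phi(x),\quad T=\E\,\phi(x)\otimes\phi(y),\quad
\sigma^2=\operatorname{Var}\|\phi(y)\|^2,\quad \kappa=\|C\|,
\]
and exclude the trivial case $\kappa=0$.

\medskip\noindent{\bf Data.}
We observe a stationary sequence $z_t=(x_t,y_t)\sim\rho$, $t\in[n]$, in which the law of $y_t$ given $z_1,\dots,z_{t-1},x_t$ is $p(x_t,\cdot)$. Let $\beta(\tau)$ be the largest total variation distance, over $t$, between the joint law of $(z_s)_{s\le t}$ and $(z_s)_{s\ge t+\tau}$ and the product of their laws. Independent transitions have $\beta(1)=0$. A stationary trajectory $z_t=(X_t,X_{t+1})$ has $\beta(\tau)\le\beta_{\mathbf X}(\tau-1)$, where $\beta_{\mathbf X}$ denotes the mixing coefficients of the chain. Throughout, $\tau\in[n]$ and
\[
m=n/\tau .
\]

For a function $F$ of $z$ we write $\wh F=\frac1n\sum_tF(z_t)$, and we define $\wh C$, $\wh T$, $\wh\cR$ by the same averaging. With $\phi_t=\phi(x_t)$ and $\xi_t=\phi(y_t)-g(x_t)$, let
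\[
D=C-\wh C,\qquad \Xi=\frac1n\sum_t\phi_t\otimes\xi_t,\qquad
W(G)=\Xi+\frac1n\sum_t\phi_t\otimes b_G(x_t)-\E\,\phi(x)\otimes b_G(x).
\]
The summands of $\Xi$ are martingale differences for the filtration generated by $(z_1,\dots,z_t,x_{t+1})$. Moreover $W(G)=(\wh T-\wh CG)-(T-CG)$. Expanding the squares gives, with $H=G-G_0$,
\begin{equation}\label{eq:id}
(\cR-\wh\cR)(G)-(\cR-\wh\cR)(G_0)=2\ip{H,W(G_0)}+\ip{H,DH}.
\end{equation}

\medskip\noindent{\bf Estimators.}
For $\lambda>0$ let $C_\lambda=C+\lambda I$ and $\wh C_\lambda=\wh C+\lambda I$. The KRR estimator is $\wh G_\lambda=\wh C_\lambda^{-1}\wh T$, and its population version is $G_\lambda=C_\lambda^{-1}T$. The RRR estimator $\wh G_{r,\lambda}$ minimizes $\wh\cR(G)+\lambda\hs G^2$ over $\HS_r(\cH)$. By \cite[Sec.~4]{K22}, it equals $\wh C_\lambda^{-1/2}$ times the rank $r$ truncated singular value decomposition of $\wh C_\lambda^{-1/2}\wh T$, with ties broken measurably. Hence
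\begin{equation}\label{eq:rrr}
\wh G_{r,\lambda}=\wh G_\lambda P
\end{equation}
for a data-dependent orthogonal projector $P$. The case $r=\infty$ is KRR.

\section{Uniform Learning Bounds}\label{sec:unif}

For $\delta\in(0,1)$ let
\[
\ell=\ln\frac e\delta,\quad L=\ln\frac{em}\delta,\quad
\bar r=\min\{r,1/\kappa\},\quad \kappa_r=\min\{r\kappa,1\},\quad
\omega(a)=a\ln\frac e{\delta a}.
\]
The function $\omega$, with $\omega(0)=0$, is increasing and concave on $[0,1]$. Separating the cases $a\ge1/m$ and $a<1/m$ shows that
\begin{equation}\label{eq:omega}
\sqrt{\omega(a)/m}\le\sqrt{aL/m}+L/m .
\end{equation}
The bound is expressed through
\[
\Phi=\sqrt{\frac{\omega(\kappa_r)}m}+\frac{\sqrt{\bar r}\,L}m,\qquad
Q(H)=\hs H^2\Bigg[\sqrt{\frac1m\,\omega\bigg(\frac{\hs{SH}^2}{\hs H^2}\bigg)}+\frac Lm\Bigg],\qquad Q(0)=0 .
\]

\begin{theorem}\label{thm:unif}
Fix $r$, $\tau$, $\delta$ and $G_0\in\HS_r(\cH)$. With probability at least $1-\delta-m\beta(\tau)$, every $G\in\HS_r(\cH)$ satisfies
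\begin{equation}\label{eq:u1}
|\cR(G)-\wh\cR(G)|\lesssim\sigma\sqrt{\frac\ell m}+\frac\ell m+\hs G\,\Phi+Q(G)
\end{equation}
and, with $H=G-G_0$,
\begin{equation}\label{eq:u2}
\big|(\cR-\wh\cR)(G)-(\cR-\wh\cR)(G_0)\big|\lesssim
\hs H\bigg[\frac\Phi{\sqrt\tau}+\sqrt{\frac{\cE(G_0)\ell}m}+\frac{(1+\hs{G_0})\ell}m\bigg]+Q(H).
\end{equation}
\end{theorem}

The theorem follows from four concentration estimates, which are proved in App.~\ref{app:unif}.

\begin{proposition}\label{prop:conc}
Let $F_1,F_2$ be bounded functions of $z$ with values in separable Hilbert spaces. With probability at least $1-\delta-m\beta(\tau)$, all of the following hold:
\begin{itemize}
\item[(a)] $|\ip{H,DH}|\lesssim Q(H)$ for every $H\in\HS(\cH)$;
\item[(b)] $\|\wh T-T\|_{(r)}\lesssim\Phi$;
\item[(c)] $\|\Xi\|_{(r)}\lesssim\Phi/\sqrt\tau$;
\item[(d)] $\|\wh F_i-\E F_i\|\lesssim\sqrt{\E\|F_i-\E F_i\|^2\,\ell/m}+\sup\|F_i\|\,\ell/m$ for $i=1,2$.
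\end{itemize}
\end{proposition}

\begin{proof}[Proof of Thm.~\ref{thm:unif}]
Take $F_1=\|\phi(y)\|^2$ and $F_2=\phi(x)\otimes b_{G_0}(x)$. For \eqref{eq:u1}, use \eqref{eq:id} with reference point $0$, noting that $W(0)=\wh T-T$ and $(\cR-\wh\cR)(0)=\E F_1-\wh F_1$. Then apply (a), (b) and (d).

For \eqref{eq:u2}, write $W(G_0)=\Xi+\wh F_2-\E F_2$. Since $H$ has rank at most $2r$, we have $|\ip{H,\Xi}|\le\sqrt2\hs H\|\Xi\|_{(r)}$. Also $\E\hs{F_2}^2\le\cE(G_0)$ and $\hs{F_2}\le1+\hs{G_0}$. Now apply (a), (c) and (d).
\end{proof}

Three comments relate the theorem to \eqref{eq:old}.
\begin{enumerate}
\item Since $\hs{SG}^2\le\kappa\hs G^2$, inequality \eqref{eq:omega} shows that \eqref{eq:u1} with $\tau=1$ implies \eqref{eq:old}. In the $n^{-1/2}$ terms, $r\kappa\ln(en/\delta)$ is replaced by $\omega(\kappa_r)$ and $\kappa\ln(en/\delta)$ by at most $\omega(\kappa)$. Both replacements are at most $\ell$, whatever $n$ and $r$ are.
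\item Suppose that $G\in\cG_{r,\gamma}$ predicts at least as well as the zero operator. Then $\hs{SG}^2\le2\ip{SG,Z}$, and so $\hs{SG}\le2\|Z\|_{(r)}\le2\sqrt{\kappa_r}$. This gives $Q(G)\lesssim\gamma\sqrt{\kappa_rL/m}+\gamma^2L/m$. The slow term is thus linear in $\gamma$, as in the optimistic rates of \cite{SST10}.
\item In \eqref{eq:u2} the noise contributes $\Phi/\sqrt\tau$, whose leading part $\sqrt{\omega(\kappa_r)/n}$ does not involve $\tau$. The other slow terms are small when $G$ and $G_0$ have small excess risk, as the next corollary makes explicit.
\end{enumerate}

\begin{corollary}\label{cor:erm}
Let $\gamma\ge1$ and $G_0\in\cG_{r,\gamma}$. With probability at least $1-\delta-m\beta(\tau)$, every $G\in\cG_{r,\gamma}$ with $\wh\cR(G)\le\wh\cR(G_0)$ satisfies
\[
\cE(G)\le\cE(G_0)+c\bigg[\gamma\sqrt{\frac{\omega(\kappa_r)}n}+\gamma\sqrt{\frac{\cE(G_0)\tau L}n}+\frac{(\gamma\sqrt{\bar r\tau}+\gamma^2\tau)L}n\bigg].
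\]
\end{corollary}

Fast rates follow when the effective dimension $\mathcal N(\lambda)=\tr(CC_\lambda^{-1})$ is small.

\begin{corollary}\label{cor:fast}
There is an absolute constant $c_0$ with the following property. If $\lambda\ge c_0L/m$, then for an event $\Omega$ of probability at least $1-\delta-m\beta(\tau)$,
\[
\E\big[\cE(\wh G_{r,\lambda})\mathbf 1_\Omega\big]\lesssim\inf_{G\in\HS_r(\cH)}\big\{\cE(G)+\lambda\hs G^2\big\}+\frac{\mathcal N(\lambda)}n .
\]
\end{corollary}

For a well-specified class and $\mathcal N(\lambda)\lesssim\lambda^{-q}$, the choice $\lambda=n^{-1/(1+q)}$ gives the bound $c(1+\gamma^2)n^{-1/(1+q)}$ once $n^{q/(1+q)}\ge c_0\tau L$. No singular value gap is needed, and the constant does not depend on $\tau$.

\section{An Oracle Inequality for Reduced Rank Regression}\label{sec:oracle}

Cor.~\ref{cor:erm} applies to every empirical risk minimizer, but it contains logarithms and a rank-dependent remainder. For the Tikhonov estimator used in practice, both can be removed.

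\begin{theorem}\label{thm:oracle}
Assume $\beta(\tau)\le(\tau/n)^2$ and $\lambda\ge\tau/n$. For every $r\in\{1,2,\dots,\infty\}$ and every $G_0\in\HS_r(\cH)$,
\begin{equation}\label{eq:rho}
\E\,\cE(\wh G_{r,\lambda})\le\cE(G_0)+c\varrho,\qquad
\varrho:=\lambda\hs{G_0}^2+\frac{\cR_0+\tau\cE(G_0)}{\lambda n}+\frac\tau n .
\end{equation}
\end{theorem}

For independent data and no rank constraint, bounds of this kind follow from leave-one-out stability \cite{Zh03,MR22}. RRR is not stable, because one observation can change the projector in \eqref{eq:rrr} abruptly. We therefore control all projectors at once. The next proposition does so through a single Hilbert space valued function whose second moment is dimension free.

\begin{proposition}\label{prop:lyap}
For $G_0\in\HS(\cH)$ and $\lambda>0$ there is a measurable $U:\cX\to\HS(\cH)$ such that, for every $x$ and every orthogonal projector $P$,
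\[
\|PG_0^*\phi(x)\|^2=2\ip{C_\lambda^{1/2}G_0P,\,U(x)}.
\]
It satisfies $\E\hs{U(x)}^2\le\frac13\hs{G_0}^2$ and $\sup_x\hs{U(x)}^2\le\hs{G_0}^2/\lambda$.
\end{proposition}

Stability is then needed only for the full rank estimator.

\begin{proposition}\label{prop:stab}
In the setting of Thm.~\ref{thm:oracle}, $\E\hs{C_\lambda^{1/2}(\wh G_\lambda-G_\lambda)}^2\lesssim\varrho$.
\end{proposition}

\begin{proof}[Sketch of the proof of Thm.~\ref{thm:oracle}]
Let $H=\wh G_{r,\lambda}-G_0$. The penalty absorbs the linear term of \eqref{eq:id}. By \eqref{eq:rrr}, $H=(\wh G_\lambda-G_0)P-G_0(I-P)$, and the quadratic term splits accordingly, with no cross term. Prop.~\ref{prop:stab} controls the first part and Prop.~\ref{prop:lyap} the second. Complete proofs of all three statements are in App.~\ref{app:oracle}.
\end{proof}

We note two consequences.
\begin{enumerate}
\item For a well-specified class with $\gamma\ge1$, the choice $\lambda=\max\{\tau/n,\sqrt{\cR_0/n}/\gamma\}$ gives
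\[
\E\,\cE(\wh G_{r,\lambda})\lesssim\gamma\sqrt{\cR_0/n}+\gamma^2\tau/n .
\]
An error $\alpha$ is therefore reached with $n$ of order $\gamma^2/\alpha^2+\gamma^2\tau/\alpha$. When $\kappa$ is of order one, the blocked form of \eqref{eq:old} asks for at least $(r\gamma^2+\gamma^4)\tau/\alpha^2$.
\item The eigenpair bounds of \cite{K22,K23} are stated in terms of $\|Z-SG\|$, which is at most $\sqrt{\cE(G)}$. Our estimates can be substituted into them.
\end{enumerate}

\section{Lower Bounds}\label{sec:lower}

In this section the data are one stationary trajectory, and an estimator is any measurable map from the data to $\HS(\cH)$. Its \emph{regret} is $\E\,\cE(\wh G)-\inf_{\cG_{r,\gamma}}\cE$. Define
\[
\mathfrak M(n,\tau,r,\gamma,\varepsilon)=\sup_{(\cX,\phi)}\ \inf_{\wh G}\ \sup_{(p,\pi)}\Big\{\E\,\cE(\wh G)-\inf_{\cG_{r,\gamma}}\cE\Big\}.
\]
The inner supremum is over chains with $\beta(\tau)\le(\tau/n)^2$ and $\inf_{\cG_{r,\gamma}}\cE\le\varepsilon$.

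\begin{theorem}\label{thm:minimax}
(a) For all $3\le\tau\le n$, $r\in\{1,2,\dots,\infty\}$, $\gamma\ge1$ and $\varepsilon\in[0,1]$,
\[
\mathfrak M(n,\tau,r,\gamma,\varepsilon)\asymp\min\Big\{1,\ \frac\gamma{\sqrt n}+\gamma\sqrt{\frac{\varepsilon\tau}n}+\frac{\gamma^2\tau}n\Big\}.
\]
RRR with $\lambda=\max\{\tau/n,\gamma^{-1}\sqrt{(1+\varepsilon\tau)/n}\}$ attains this rate when it is below $1$, and the zero operator attains it otherwise. The lower bound holds already for finite state chains with $\beta(\tau)=0$.

(b) Fix $r<\infty$, $\kappa_0\in(0,1/r]$ and $\gamma\ge1$. For all sufficiently large $n$, the minimax regret over chains with $\beta(3)=0$, $\|C\|\le\kappa_0$ and $\cG_{r,\gamma}$ well specified is at least $\frac{\gamma}{64}\sqrt{r\kappa_0/n}$.
\end{theorem}

The proof is in App.~\ref{app:lower}. Each term in (a) has its own cause. The first comes from the transition noise, which is renewed at every step. The second comes from the part of the dynamics that the model cannot express, which can act as noise renewed only every $\tau$ steps. The third comes from regions of the state space that the trajectory has not visited. Part (b) shows that the dependence on $r\kappa$ in the first term of Cor.~\ref{cor:erm} is necessary, up to the logarithm in $\omega$.

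\section{Conclusions}

We identified the minimax regret of Koopman operator regression over norm and rank constrained classes, and showed that RRR attains it. We also strengthened the uniform bound of \cite{K22} by localizing it and by separating the transition noise from the slowly mixing terms.

Some limitations remain. Thm.~\ref{thm:oracle} holds in expectation, our constants are not optimized, and the best $\lambda$ depends on unknown quantities. Unlike the bounds of \cite{M25}, ours are not computable from the data, and unlike \cite{KVR26} we assume stationarity. Finally, sharpness refers to the block length $\tau$. For a geometrically mixing chain the admissible $\tau$ is a time constant multiplied by a logarithm of $n$, and we have not determined whether RRR needs that logarithm.

\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

The appendices follow the order of the main text.
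\begin{itemize}
\item App.~\ref{app:unif} proves Prop.~\ref{prop:conc} and the two corollaries of Sec.~\ref{sec:unif}.
\item App.~\ref{app:oracle} proves Props.~\ref{prop:lyap} and \ref{prop:stab} and Thm.~\ref{thm:oracle}.
\item App.~\ref{app:lower} proves Thm.~\ref{thm:minimax}.
\end{itemize}

\section{Uniform Learning Bounds}\label{app:unif}

Dividing $\delta$ by an absolute constant changes $\ell$, $L$ and $\omega$ by absolute factors. We use this without comment when intersecting a fixed number of events.

\subsection{Martingale Inequalities}

We use the following consequence of \cite[Thm.~3.4]{P94}. Let $d_i$ be martingale differences in a separable Hilbert space, with $\|d_i\|\le B$ and $\sum_i\E_{i-1}\|d_i\|^2\le v$ almost surely. Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:pin}
\Big\|\sum_id_i\Big\|\lesssim\sqrt{v\ell}+B\ell .
\end{equation}
The next lemma adapts the trace exponential method of \cite{T11,HKZ12,Mi17} to the $r$ largest eigenvalues.

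\begin{lemma}\label{lem:lap}
Let $(A_i)$ be a finite sequence of self-adjoint martingale differences with bounded trace norms and $\|A_i\|\le2$. Let $V=\sum_i\E_{i-1}A_i^2$ and $0<\theta\le1/2$. Denote by $\mu_1\ge\mu_2\ge\dots$ the positive eigenvalues of $Y=\theta\sum_iA_i-\theta^2V$, padded with zeros, and put $\Psi_\theta=\sum_j(\cosh\mu_j-1)$. Then
\[
\E\Psi_\theta\le\theta^2\E\tr V,\qquad
\Big(\frac1r\sum_{j\le r}\mu_j^2\Big)^{1/2}\le\ln(2+2\Psi_\theta/r)\quad\text{for all finite }r .
\]
\end{lemma}

\begin{proof}
Let a prime denote compression to a fixed subspace of finite dimension $d$. We have $(A_i')^2\preceq(A_i^2)'$. Since $e^u\le1+u+u^2$ for $|u|\le1$ and $\ln u\le u-1$, it follows that
\[
\ln\E_{i-1}e^{\theta A_i'}\preceq\theta^2(\E_{i-1}A_i^2)'.
\]
Lieb's theorem states that $B\mapsto\tr\exp(M+\ln B)$ is concave on positive definite matrices, for each self-adjoint $M$. By Jensen's inequality and monotonicity of the trace exponential, the trace exponentials of the partial sums of $Y'$ form a supermartingale. Thus $\E\tr e^{Y'}\le d$. As $\E\tr Y'=-\theta^2\E\tr V'$, we get
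\[
\E\tr(e^{Y'}-I-Y')\le\theta^2\E\tr V .
\]
The function $e^u-1-u$ is nonnegative, and it dominates $\cosh u-1$ for $u\ge0$. Along increasing subspaces with dense union, $Y'\to Y$ in norm because $Y$ is compact. Fatou's lemma gives the first claim. The second follows from the convexity of $u\mapsto\cosh\sqrt u$ and from $e^u\le2\cosh u$.
\end{proof}

The \emph{dilation} of $M$ is $\left(\begin{smallmatrix}0&M\\M^*&0\end{smallmatrix}\right)$. Its positive eigenvalues are the nonzero singular values of $M$.

\begin{lemma}\label{lem:kyfan}
In Lem.~\ref{lem:lap}, let $A_i$ be the dilation of $M_i$, and suppose $\E\tr V\le2K$. Fix $v>0$ and $r<\infty$, and put $L_v=\ln\frac e{\delta\min\{1,rv\}}$. With probability at least $1-\delta$, either $\|V\|>Kv$ or
\[
\frac1K\Big\|\sum_iM_i\Big\|_{(r)}\lesssim\sqrt{\frac{rvL_v}K}+\frac{\sqrt r\,L_v}K .
\]
\end{lemma}

\begin{proof}
Take $\theta=\min\{1/2,\sqrt{L_v/(Kv)}\}$. By Markov's inequality, $\Psi_\theta\le2L_v/(v\delta)$ with probability at least $1-\delta$. In that case $\ln(2+2\Psi_\theta/r)\lesssim L_v$. If $\|V\|\le Kv$, Weyl's inequality gives $\theta\sigma_j(\sum_iM_i)\le\mu_j+\theta^2Kv$. Hence $\|\sum_iM_i\|_{(r)}\lesssim\sqrt r\,(L_v/\theta+\theta Kv)$, which is the claim.
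\end{proof}

\subsection{Proof of Proposition~\ref{prop:conc}}

{\bf Blocks.}
Following \cite{Y94}, cut $[n]$ into $\lceil m\rceil$ consecutive blocks $B_i$ of length $\tau$, the last possibly shorter. There are at most $m$ blocks of each parity. By induction, any $k\ge1$ blocks of one parity have a joint law within $(k-1)\beta(\tau)$ of the product law in total variation. We prove every block estimate below for one parity under the product law. We then transfer their intersection, once for each parity. The total cost is at most $m\beta(\tau)$.

For a function $F$ let $A_i=\tau^{-1}\sum_{t\in B_i}(F(z_t)-\E F)$, so that $\wh F-\E F=m^{-1}\sum_iA_i$. By convexity, $\E\|A_i\|^2\le\E\|F-\E F\|^2$ for Hilbert space valued $F$. So \eqref{eq:pin} proves (d). For self-adjoint $F$, operator convexity of the square gives
\begin{equation}\label{eq:block}
\E A_i^2\preceq\E F^2 .
\end{equation}

\medskip\noindent{\bf Positive operators.}
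Suppose that $0\preceq F\preceq I$ and $\tr F\le2$. We show that, outside an exceptional event, every unit vector $u$ satisfies
\begin{equation}\label{eq:pos}
|\ip{u,(\wh F-\E F)u}|\lesssim\sqrt{\omega(a)/m}+L/m,\qquad a=\ip{u,(\E F)u}.
\end{equation}
For one parity, \eqref{eq:block} gives $V\preceq m\E F$. Let $\theta_k=2^{k-1}/\sqrt m$ for the integers $k\ge0$ with $2^k\le\sqrt m$. By Lem.~\ref{lem:lap}, $\E\Psi_{\theta_k}\le4^k/2$, and so $\E\sum_k8^{-k}\Psi_{\theta_k}\le1$. With probability at least $1-\delta$ we thus have $\Psi_{\theta_k}\le8^k/\delta$ for all $k$. The same lemma with $r=1$ then gives, for all $k$ and $u$,
\[
\frac1m\Big\langle u,\sum_iA_iu\Big\rangle\le\theta_ka+\frac{\ln(2+2\cdot8^k/\delta)}{\theta_km}\lesssim\frac{2^ka+2^{-k}(k+\ell)}{\sqrt m}.
\]
Choose the largest $k$ with $2^k\le\min\{\sqrt m,\sqrt{\omega(a)}/a\}$, reading the second entry as $\infty$ when $a=0$. Both entries are at least $1$, and $2^ka\le\sqrt{\omega(a)}$. If the second entry is the minimum, then $k+\ell\lesssim\ln\frac e{\delta a}$, whence $2^{-k}(k+\ell)\lesssim\sqrt{\omega(a)}$. Otherwise $2^{-k}(k+\ell)\lesssim L/\sqrt m$. Repeating the argument for $-A_i$ and for the other parity proves \eqref{eq:pos}.

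\medskip\noindent{\bf Proof of (a).}
Apply \eqref{eq:pos} to $F=\phi(x)\otimes\phi(x)$. Let $u_j$ be the left singular vectors of $H$, so that $\ip{H,DH}=\sum_j\sigma_j(H)^2\ip{u_j,Du_j}$. With weights $\sigma_j(H)^2/\hs H^2$, the mean of $\ip{u_j,Cu_j}$ is $\hs{SH}^2/\hs H^2$. Jensen's inequality for the concave function $\sqrt\omega$ gives (a).

\medskip\noindent{\bf Proof of (b) and (c).}
If $r\kappa\ge1$, then $\omega(\kappa_r)=\ell$. Both claims follow in Hilbert--Schmidt norm from \eqref{eq:pin}, applied to blocks for (b) and directly to the martingale $n\Xi$ for (c).

Now let $r\kappa<1$ and $v=c_1(\kappa+L/m)$, where $c_1\ge1$ is a large absolute constant. Then $\min\{1,rv\}\ge\max\{\kappa_r,1/m\}$, and therefore
\begin{equation}\label{eq:Lv}
L_v\le L,\qquad rvL_v\lesssim\omega(\kappa_r)+rL^2/m .
\end{equation}
For (b), let $F$ be the dilation of $\phi(x)\otimes\phi(y)$. Invariance of $\pi$ gives $\E F^2\preceq\diag(C,C)$. By \eqref{eq:block}, each parity has $\|V\|\le m\kappa$ and $\tr V\le2m$. Lem.~\ref{lem:kyfan} with $K=m$, together with \eqref{eq:Lv}, proves (b).

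For (c), apply Lem.~\ref{lem:kyfan} under the true law of the data, with $M_t=\phi_t\otimes\xi_t$ and $K=n$. Let $\Gamma(x)$ be the conditional covariance of $\phi(y)$ given $x$. Then $V=n\wh F$, where
\[
F(z)=\diag\big(\tr\Gamma(x)\,\phi(x)\otimes\phi(x),\ \|\phi(x)\|^2\,\Gamma(x)\big).
\]
Here $0\preceq F\preceq I$, $\tr F\le2$ and $\E F\preceq\diag(C,C)$. By \eqref{eq:pos} and \eqref{eq:omega}, $\|\wh F\|\lesssim\kappa+L/m$. Thus $\|V\|\le nv$ when $c_1$ is large enough, and
\[
\|\Xi\|_{(r)}\lesssim\sqrt{\frac{\omega(\kappa_r)}n}+\frac{\sqrt r\,L}{\sqrt{mn}}+\frac{\sqrt r\,L}n\lesssim\frac\Phi{\sqrt\tau}.
\]
This completes the proof. \qed

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Cor.~\ref{cor:erm}]
Let $\chi=\cE(G)-\cE(G_0)$, which we may assume positive. Since $\wh\cR(G)\le\wh\cR(G_0)$, the left side of \eqref{eq:u2} is at least $\chi$. We have $\hs H\le2\gamma$ and $\hs{SH}\le2\sqrt{\cE(G_0)}+\sqrt\chi$. By \eqref{eq:omega},
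\[
Q(H)\lesssim\gamma\sqrt{\cE(G_0)L/m}+\gamma\sqrt{\chi L/m}+\gamma^2L/m .
\]
The middle term is absorbed using $c\gamma\sqrt{\chi L/m}\le\chi/2+c^2\gamma^2L/(2m)$.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:fast}]
We combine a basic inequality with a lower bound on the empirical covariance, as in \cite{BSW11,ZT22}. Let $\Omega$ be the event in Prop.~\ref{prop:conc}(a). On $\Omega$, \eqref{eq:omega} gives $D\preceq C/2+(cL/m)I$. Hence $C_\lambda\preceq2\wh C_\lambda$ for large enough $c_0$.

Fix $G_0\in\HS_r(\cH)$ and let $H=\wh G_{r,\lambda}-G_0$. Optimality gives
\[
\ip{H,\wh C_\lambda H}\le2\Big\langle H,\ \Xi+\frac1n\sum_t\phi_t\otimes b_{G_0}(x_t)-\lambda G_0\Big\rangle .
\]
By the Cauchy--Schwarz inequality,
\[
\hs{\wh C_\lambda^{1/2}H}^2\lesssim\hs{\wh C_\lambda^{-1/2}\Xi}^2+\frac1n\sum_t\|b_{G_0}(x_t)\|^2+\lambda\hs{G_0}^2 .
\]
On $\Omega$ we may replace $\wh C_\lambda$ by $C_\lambda$ on both sides. Orthogonality of martingale differences gives $\E\hs{C_\lambda^{-1/2}\Xi}^2\le\mathcal N(\lambda)/n$. Finally, $\cE(\wh G_{r,\lambda})\le2\cE(G_0)+2\hs{SH}^2$.
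\end{proof}

\section{The Oracle Inequality}\label{app:oracle}

In this appendix $\gamma=\hs{G_0}$ and $\bar\varepsilon=\cE(G_0)+\lambda\gamma^2$.

\subsection{Proof of Proposition~\ref{prop:lyap}}

Let $(e_i)$ be an orthonormal eigenbasis of $C_\lambda$, with eigenvalues $\nu_i\ge\lambda$. Fix $x$ and put $\varphi_i=\ip{e_i,\phi(x)}$. Let $\Lambda$ be the self-adjoint Hilbert--Schmidt operator with entries $\varphi_i\varphi_j/(\nu_i+\nu_j)$. It solves the Lyapunov equation
\[
C_\lambda\Lambda+\Lambda C_\lambda=\phi(x)\otimes\phi(x).
\]
Set $U(x)=C_\lambda^{1/2}\Lambda G_0$. Then
\[
\|PG_0^*\phi(x)\|^2=\tr\big(PG_0^*(C_\lambda\Lambda+\Lambda C_\lambda)G_0\big)=2\ip{C_\lambda^{1/2}G_0P,U(x)}.
\]
To bound $U$, let $f(s)=G_0^*(sI+C_\lambda)^{-1}\phi(x)$. We have $G_0^*\Lambda e_i=\varphi_if(\nu_i)$ and $\sum_i\varphi_i^2\le1$. Therefore
\[
\hs{U(x)}^2=\sum_i\varphi_i^2\,\nu_i\|f(\nu_i)\|^2\le\sup_{s\ge\lambda}s\|f(s)\|^2 .
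\]
Since $\|f(s)\|\le\gamma/s$, this is at most $\gamma^2/\lambda$.

Next, $f(s)=-\int_s^\infty f'(u)\,du$ and $\int_s^\infty u^{-2}du=1/s$. The Cauchy--Schwarz inequality gives $s\|f(s)\|^2\le\int_0^\infty u^2\|f'(u)\|^2du$ for every $s$. Taking expectations and using $\int_0^\infty u^2(u+\nu)^{-4}du=1/(3\nu)$, we obtain
\[
\E\hs{U(x)}^2\le\int_0^\infty u^2\ip{G_0,(uI+C_\lambda)^{-4}CG_0}\,du=\tfrac13\ip{G_0,CC_\lambda^{-1}G_0}\le\tfrac13\gamma^2 .
\]
This completes the proof. \qed

\subsection{Second Moments}

From now on $\beta(\tau)\le m^{-2}$ and $\lambda m\ge1$. The definition \eqref{eq:rho} then gives
\begin{equation}\label{eq:small}
\bar\varepsilon/(\lambda m)\le\varrho,\qquad\gamma^2/m\le\varrho .
\end{equation}
The operator $G_\lambda$ minimizes the quadratic function $\cE(G)+\lambda\hs G^2$. With $J=G_\lambda-G_0$, this means
\begin{equation}\label{eq:pyth}
\cE(G_\lambda)+\lambda\hs{G_\lambda}^2+\hs{C_\lambda^{1/2}J}^2=\bar\varepsilon .
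\end{equation}

Let $F$ be Hilbert space valued with $\|F\|\le B$. The covariance $\E\ip{F(z_s),F(z_t)}-\|\E F\|^2$ is always at most $\E\|F\|^2$. It is at most $2B^2\beta(\tau)$ when $|s-t|\ge\tau$. Summing over $s$ and $t$,
\begin{equation}\label{eq:var}
\E\|\wh F-\E F\|^2\le\frac2m\big(\E\|F\|^2+\lambda B^2\big).
\end{equation}
We apply \eqref{eq:var} to three kinds of function:
\begin{itemize}
\item $\phi\otimes b_G$ for $G\in\{G_0,G_\lambda\}$, with second moment at most $\cE(G)$ and $B=1+\hs G$;
\item $(\phi\otimes\phi)J$, with second moment at most $\hs{SJ}^2$ and $B=\hs J$;
\item $U$, with the bounds of Prop.~\ref{prop:lyap}.
\end{itemize}
Martingale orthogonality gives $\E\hs\Xi^2\le\cR_0/n$. Combining these facts with \eqref{eq:small} and \eqref{eq:pyth}, we get
\begin{equation}\label{eq:mom}
\E\hs{W(G_0)}^2+\E\hs{W(G_\lambda)}^2+\E\hs{DJ}^2\lesssim\lambda\varrho,\qquad
\E\hs{\wh U-\E U}^2\lesssim\frac{\gamma^2}m .
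\end{equation}

\subsection{Proof of Proposition~\ref{prop:stab}}

Let $\Delta=\wh G_\lambda-G_\lambda$ and $W=W(G_\lambda)$. Since $T-CG_\lambda=\lambda G_\lambda$, we have
\[
\wh C_\lambda\Delta=W=\frac1n\sum_sw_s,\qquad
w_s=\phi_s\otimes\xi_s+\big(\phi_s\otimes b_{G_\lambda}(x_s)-\lambda G_\lambda\big).
\]
By \eqref{eq:mom},
\begin{equation}\label{eq:insample}
\E\ip{\Delta,\wh C_\lambda\Delta}\le\E\hs W^2/\lambda\lesssim\varrho .
\end{equation}
It remains to bound $\E\hs{S\Delta}^2$. We do so by deleting a window around each observation, a device used for stability bounds in \cite{MR10}.

For $t\in[n]$ let $I_t=\{s\in[n]:|s-t|<\tau\}$, and define
\[
C^{(t)}=\frac1n\sum_{s\in I_t}\phi_s\otimes\phi_s,\quad
W^{(t)}=\frac1n\sum_{s\in I_t}w_s,\quad
R_t=(\wh C_\lambda-C^{(t)})^{-1},\quad
\Delta_t=R_t(W-W^{(t)}).
\]
Then $\|R_t\|\le1/\lambda$, and $\Delta_t$ depends only on $(z_s)_{s\notin I_t}$.

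\medskip\noindent{\bf Stability.}
Direct substitution gives $\Delta-\Delta_t=R_t(W^{(t)}-C^{(t)}\Delta)$. The first part of $w_s$ is a martingale difference. The second part is centered, with second moment at most $\bar\varepsilon$. As $|I_t|\le2\tau$,
\[
\frac{\E\hs{W^{(t)}}^2}{\lambda^2}\le\frac{4\tau\cR_0+8\tau^2\bar\varepsilon}{\lambda^2n^2}\lesssim\varrho .
\]
Moreover $\|C^{(t)}\|\le2/m$ and $\frac1n\sum_tC^{(t)}\preceq\frac2m\wh C$. Hence $\frac1n\sum_t\hs{C^{(t)}\Delta}^2\le4m^{-2}\ip{\Delta,\wh C\Delta}$. With \eqref{eq:insample} and $\lambda m\ge1$, this yields
\begin{equation}\label{eq:stab}
\frac1n\sum_t\E\hs{\Delta-\Delta_t}^2\lesssim\varrho .
\end{equation}

\medskip\noindent{\bf Decoupling.}
Let $G^{(t)}$ minimize $\frac1n\sum_{s\notin I_t}\|\phi(y_s)-G^*\phi_s\|^2+\lambda\hs G^2$. Then
\[
\Delta_t=G^{(t)}-G_\lambda+\frac{|I_t|}n\,\lambda R_tG_\lambda .
\]
Comparison with $G=0$ shows that $\hs{G^{(t)}}$ and $\hs{G_\lambda}$ are at most $\lambda^{-1/2}$. Thus $\hs{\Delta_t}^2\le9/\lambda$.

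The joint law of $(z_s)_{s\le t-\tau}$, $z_t$ and $(z_s)_{s\ge t+\tau}$ is within $2\beta(\tau)$ of the product of the three laws. The joint law of the two outer parts is within $\beta(\tau)$ of their product. Replacing $z_t$ by an independent copy therefore costs at most $3\beta(\tau)$ in total variation, and
\[
\E\hs{S\Delta_t}^2\le\E\|\Delta_t^*\phi_t\|^2+\frac{27\beta(\tau)}\lambda\le\E\|\Delta_t^*\phi_t\|^2+\frac{27}m .
\]
Passing from $\Delta$ to $\Delta_t$ and back, with $\|S\|\le1$ and $\|\phi_t\|\le1$, we find
\[
\E\hs{S\Delta}^2\le4\E\|\Delta^*\phi_t\|^2+6\E\hs{\Delta-\Delta_t}^2+\frac{54}m .
\]
Averaging over $t$ and applying \eqref{eq:insample} and \eqref{eq:stab} proves the proposition. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}

Write $\wh G=\wh G_{r,\lambda}$, $H=\wh G-G_0$ and $P^\perp=I-P$, with $P$ as in \eqref{eq:rrr}. Since $\hs{\wh G}^2\le1/\lambda$, the number $\chi=\E\,\cE(\wh G)-\cE(G_0)$ is finite. We may assume that it is positive. Optimality of $\wh G$ and \eqref{eq:id} give
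\begin{equation}\label{eq:basic}
\cE(\wh G)-\cE(G_0)\le\lambda\gamma^2-\lambda\hs{\wh G}^2+2\hs H\hs{W(G_0)}+\ip{H,DH}.
\end{equation}
By \eqref{eq:rrr}, $HP=(\Delta+J)P$ and $HP^\perp=-G_0P^\perp$. By cyclicity of the trace,
\[
\ip{H,DH}=\ip{HP,DHP}+\ip{G_0P^\perp,DG_0P^\perp}.
\]
For the first part, $D\preceq C$ gives
\begin{align*}
\ip{HP,DHP}&=\ip{\Delta P,D\Delta P}+\ip{(\Delta+H)P,DJP}\\
&\le\hs{C_\lambda^{1/2}\Delta}^2+\frac{\hs{DJ}^2}{4\lambda}+\hs H\hs{DJ}.
\end{align*}
For the second part, the identity of Prop.~\ref{prop:lyap} holds for all projectors, and so also for the random projector $P^\perp$. Integrating it against $\pi$ and against the empirical measure gives
\[
\ip{G_0P^\perp,DG_0P^\perp}=2\ip{C_\lambda^{1/2}G_0P^\perp,\ \E U-\wh U}.
\]
Here
\[
\hs{C_\lambda^{1/2}G_0P^\perp}^2\le\hs{SH}^2+\lambda\gamma^2\le2\cE(\wh G)+2\bar\varepsilon .
\]

The terms proportional to $\hs H$ are absorbed by the penalty. Indeed, with $N=2\hs{W(G_0)}+\hs{DJ}$,
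\[
\hs H\,N\le\lambda\hs{\wh G}^2+\lambda\gamma^2+\frac{N^2}{2\lambda}.
\]
Insert these bounds in \eqref{eq:basic} and take expectations. By \eqref{eq:mom}, Prop.~\ref{prop:stab} and the Cauchy--Schwarz inequality,
\[
\chi\le c\varrho+c\gamma\sqrt{(\chi+\bar\varepsilon)/m}.
\]
By \eqref{eq:small}, $\gamma\sqrt{\bar\varepsilon/m}\le\lambda\gamma^2+\bar\varepsilon/(\lambda m)\le2\varrho$ and $c\gamma\sqrt{\chi/m}\le\chi/2+c^2\varrho/2$. Hence $\chi\lesssim\varrho$. \qed

\section{Lower Bounds}\label{app:lower}

The upper bound in Thm.~\ref{thm:minimax}(a) follows from Thm.~\ref{thm:oracle}, by letting $G_0$ approach the infimum over $\cG_{r,\gamma}$. The zero operator has regret at most $1$. For the lower bound we use Assouad's method. Related constructions for least squares appear in \cite{Sh15} for independent data and in \cite{B20} for Markov data. Here inputs and outputs must be features of consecutive states of one chain.

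\subsection{A Family of Chains}

Let $h=\tau-2$. The parameters are $d\ge1$, a vector $\zeta\in\{\pm1\}^d$, and numbers $a,\alpha\in[0,1/2]$ and $\eta\ge0$ with $a+\eta\le1$.

At each integer time, independently and with probability $1/h$, a \emph{mark} $(j,v)$ arrives. Its label $j$ is uniform on $[d]$, and its value $v\in\{\pm1\}$ has conditional mean $\alpha\zeta_j$. Let $M_t$ record the latest mark to arrive during $[t-h+1,t]$, together with its age. If there is no such mark, $M_t$ is \emph{idle}. It is \emph{active} with probability $q=1-(1-1/h)^h\ge1/2$.

Put $f(M_t)=a\zeta_j+\eta v$ when $M_t$ is active, and $f(M_t)=0$ otherwise. Let $s_t$ be independent uniform signs. Using fresh randomness, draw $u_{t+1}\in\{\pm1\}$ with conditional mean $s_tf(M_t)$. Then $X_t=(M_t,s_t,u_t)$ is a stationary finite state Markov chain. The pair $(X_t,X_{t+1})$ depends only on the randomness drawn at times $t-h,\dots,t+1$. Hence $\beta(\tau)=0$.

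Take $\cH=\mathbb R^{d+1}$ with basis $e_0,\dots,e_d$, and set
\[
\phi(M,s,u)=\big(ue_0+se_j\mathbf 1_{\{M\text{ active}\}}\big)/\sqrt2 .
\]
The state space and the feature map do not depend on $\zeta$, and $g=sf(M)e_0/\sqrt2$. For an operator $G$ let $w_j=\ip{Ge_0,e_j}$, and put $b=a+\eta\alpha$. We keep only the $e_0$ component of $g-G^*\phi$. Since $s$ is independent of $(M,u)$,
\[
\cE(G)\ge\frac q2\Big[\eta^2(1-\alpha^2)+\frac1d\sum_{j\in[d]}(w_j-b\zeta_j)^2\Big].
\]
Equality holds for the rank one operator $G_\zeta=b(\sum_j\zeta_je_j)\otimes e_0$. Suppose that
\begin{equation}\label{eq:feas}
b^2d\le\gamma^2,\qquad\eta^2\le\varepsilon .
\end{equation}
Then $G_\zeta\in\cG_{r,\gamma}$ and the chain is admissible. The regret of any estimator is at least $\frac q{2d}\sum_j\E(\wh w_j-b\zeta_j)^2$.

Suppose also that flipping one coordinate of $\zeta$ changes the law of $(X_1,\dots,X_{n+1})$ by at most $1/2$ in total variation. Since $(w-b)^2+(w+b)^2\ge2b^2$, the average of $\E(\wh w_j-b\zeta_j)^2$ over $\zeta$ is at least $b^2/2$. Consequently
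\begin{equation}\label{eq:assouad}
\mathfrak M\ge b^2/8 .
\end{equation}

\subsection{Choice of the Parameters}

The Kullback--Leibler divergence between signs with means $\mu$ and $-\mu$ is at most $4\mu^2$ for $|\mu|\le1/2$. By Pinsker's inequality, a divergence at most $1/2$ gives total variation at most $1/2$. Only marks arriving during $[1-h,n+1]$ affect the data. Since $n+h+1\le2n$ and $h\ge\tau/3$, the expected number of these marks with a given label is at most $6m/d$.

\medskip\noindent{\bf Transition noise.}
Take $\eta=\alpha=0$, $d=\lceil\gamma\sqrt n\rceil$ and $a^2=\frac1{16}\min\{1,\gamma/\sqrt n\}$. Then \eqref{eq:feas} holds. Reveal all marks and all signs $s_t$, whose law does not depend on $\zeta$. Given these, $u_1,\dots,u_{n+1}$ are independent, and each involves $\zeta_j$ with probability at most $1/d$. The divergence caused by one flip is at most $4a^2(n+1)/d\le1/2$. By \eqref{eq:assouad}, $\mathfrak M\gtrsim\min\{1,\gamma/\sqrt n\}$.

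\medskip\noindent{\bf Unvisited states.}
Take $\eta=\alpha=0$, $d=\lceil12m\rceil\le13m$ and $a^2=\frac1{16}\min\{1,\gamma^2/m\}$. Then \eqref{eq:feas} holds. The trajectories before and after flipping $\zeta_j$ can be coupled to agree unless label $j$ arrives. This has probability at most $6m/d\le1/2$. Thus $\mathfrak M\gtrsim\min\{1,\gamma^2/m\}$.

\medskip\noindent{\bf Misspecification.}
If $\varepsilon<\gamma^2/m$, then $\gamma\sqrt{\varepsilon/m}\le\gamma^2/m$ and the previous case suffices. Otherwise take
\[
a=0,\qquad\eta=\sqrt\varepsilon,\qquad d=\big\lceil\gamma\sqrt{m/\varepsilon}\big\rceil,\qquad\alpha^2=\frac\gamma{48\sqrt{m\varepsilon}}\le\frac1{48}.
\]
Then $b^2=\frac\gamma{48}\sqrt{\varepsilon/m}$ and $b^2d\le\gamma^2/24$, so \eqref{eq:feas} holds. The data depend on $\zeta$ only through the marks. The divergence caused by one flip is therefore at most $24m\alpha^2/d\le1/2$. Thus $\mathfrak M\gtrsim\gamma\sqrt{\varepsilon/m}$.

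Taking the largest of the three lower bounds proves part (a).

\subsection{Dependence on the Rank}

For part (b), let $\zeta\in\{\pm1\}^{r\times d}$, with
\[
d=\big\lceil\gamma\sqrt{n/(r\kappa_0)}\big\rceil,\qquad a^2=\frac{\gamma}{16\sqrt{r\kappa_0n}}.
\]
The state is $(j,s,u)\in[d]\times\{\pm1\}\times\{\pm1\}^r$. At each step, $j$ and $s$ are redrawn uniformly. The coordinates of $u_{t+1}$ are conditionally independent, with means $as_t\zeta_{i,j_t}$. As above, $\beta(3)=0$. With an orthonormal basis $f_1,\dots,f_r,e_1,\dots,e_d$ of $\cH$, let
\[
\phi(j,s,u)=\Big(\sqrt{\kappa_0}\sum_iu^{(i)}f_i+se_j\Big)\Big/\sqrt2 .
\]
Then $\|\phi\|\le1$ and $\|C\|\le\frac12\max\{\kappa_0(1+ra^2),1/d\}$. For large $n$ we have $\|C\|\le\kappa_0$ and $a\le1/2$.

The operator $G_\zeta=a\sqrt{\kappa_0}\sum_{i,j}\zeta_{ij}\,e_j\otimes f_i$ has zero excess risk and rank at most $r$. Its squared norm is $a^2\kappa_0rd\le\gamma^2/8$. Every $G$ satisfies
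\[
\cE(G)\ge\frac1{2d}\sum_{i,j}\big(\ip{Gf_i,e_j}-a\sqrt{\kappa_0}\,\zeta_{ij}\big)^2 .
\]
Flipping one entry of $\zeta$ causes a divergence of at most $4a^2(n+1)/d\le1/2$. The averaging argument that gave \eqref{eq:assouad} now bounds the minimax regret from below by $r\kappa_0a^2/4=\frac\gamma{64}\sqrt{r\kappa_0/n}$. \qed

\end{document}
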